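# Nearest neighbor substitution in model-free subsampling: a lower bound and the power of a second neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many model-free subsampling methods construct $n$ design points and then replace each by the nearest of $N$ observations. The convergence theory of global likelihood subsampling (GLSS) stops before this substitution. We study its cost in a fixed dimension $d\ge2$. Suppose that the density is bounded above and below near a cube, the space-filling design is fixed, the bandwidth lies between $(\log N/N)^{1/d}$ and a small constant, and no observation is repeated. Then the expected Kolmogorov error of the final GLSS subsample is at least of order $n^{-1/2}N^{-1/(2d)}$, however the ball counts are turned into drawn points. One more candidate removes this polynomial loss. Consider any design independent of the data and a class of smooth positive densities that contains the normal mixtures. With high probability, one can choose between the two nearest observations of each design point, with repetitions allowed, so that the Kolmogorov error of the design grows only by a power of $\log N$. The choice does not require the density.

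**Keywords** Data compression · Discrepancy · Nearest neighbor substitution · Power of two choices

## 1 Introduction

A massive dataset is often analyzed through a small subsample. When no model has been chosen, the subsample should reproduce the distribution of the data. A common strategy is to construct well distributed design points and then substitute a nearby observation for each of them. Meng et al. (2021) used this strategy with Latin hypercube designs, Joseph and Vakayil (2022) with support points, and Zhang et al. (2022) with transformed uniform designs.

Yi and Zhou (2023) proposed global likelihood subsampling (GLSS). It counts the observations in disjoint balls around a space-filling design, draws $n$ design points according to the counts, and ends with nearest neighbor substitution. Their Theorem 3 bounds the Kolmogorov error of the drawn design points, and the dependence of the bound on $n$ is $1/n$. The passage to the final subsample assumes that the error of the substitution is negligible. The first two stages of GLSS can be changed in many ways, so it is natural to ask what limit the last stage imposes.

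Much is known when the selected points need not stay near a design. Aistleitner et al. (2018) showed that every distribution has an $n$-point approximation with Kolmogorov error $O((\log n)^{d-1/2}/n)$. Following the two-choice principle of Azar et al. (1999), Dwivedi et al. (2019) obtained low discrepancy by thinning a uniform random sample. Ezeunala et al. (2026) improved their error to $O((\log n)^{d+1}/n)$, and Lei (2026) obtained the exponent $d+1/2$ for thinning two samples against each other. Smirnov and Vershynin (2026) showed that relocating $m$ points of a random sample, on average, gives error $O((\log n)^{3d/2+1}/m)$. In these works one decision can move mass across the whole domain. In a substitution, a point moves only by about $N^{-1/d}$, and the laws of its candidates differ from each other and from the target.

This paper gives a lower bound and a construction. Let
$$\Lambda=n^{-1/2}N^{-1/(2d)}.$$

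First, under the conditions listed in the abstract, the expected error of the final GLSS subsample is at least of order $\Lambda$. Thus the error $O(1/n)$ requires $N\gtrsim n^d$, and the full-data error $O(N^{-1/2})$ requires $n\gtrsim N^{1-1/d}$. The bound also holds for every rule that chooses one observation in each drawn ball separately.

Second, a coordinated choice between the two nearest observations avoids this loss. For smooth positive densities satisfying a growth and tail condition, it preserves the Kolmogorov error of every design independent of the data, up to a power of $\log N$. For a separated design, on a cube near which the density is smooth and positive, the error is at most a constant times that of the design plus $O((\log N)^{d+1}/n)$. The logarithmic power is that of Ezeunala et al. (2026), although each point now has only two admissible positions, both next to its design point.

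Third, the two results match for separated low-discrepancy designs when $N\le n^{d-\delta}$ and either $n\le N^{3/d}$ or the density is constant near the cube. If at most $m$ points may leave their nearest neighbor, the best error on the cube is $\min\{1/m,\Lambda\}$ up to logarithms.

Three ingredients are borrowed. The linear feedback in Lemma 4 follows Alweiss et al. (2021) and Ezeunala et al. (2026). The transformation in Lemma 2 is the hazard rate transformation of Efron and Johnstone (1990). The counting of replacements over slabs in Theorem 1 adapts a one-dimensional argument given in Lei (2026). The main new step is to show that choices between two neighbors can cancel both the noise and the smoothing bias of the substitution.

Section 2 describes the two substitution schemes. Section 3 states the results, and Sect. 4 gives two examples. Section 5 discusses what remains open. The proofs are collected in the Appendix.

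## 2 Methodology

Throughout, $d\ge2$ is fixed and $2\le n\le N$. The data $\mathcal Z$ consist of $N$ i.i.d. observations from a distribution $\mu$ on $\mathbb R^d$. We write $\mathcal B(x,r)$ for a closed Euclidean ball and $v_d$ for the volume of the unit ball. A box is a product of intervals, which may be degenerate or unbounded. For a list $\mathcal Y$ of $n$ points with empirical measure $\mu_{\mathcal Y}$ and a box $Q$, let
$$D_Q(\mathcal Y)=\sup_{\text{boxes }B\subseteq Q}|\mu_{\mathcal Y}(B)-\mu(B)|,\qquad D=D_{\mathbb R^d}.$$
The Kolmogorov distance between $\mu_{\mathcal Y}$ and $\mu$ lies between $2^{-d}D(\mathcal Y)$ and $D(\mathcal Y)$.

Fix $a>0$ and put $\mathcal D=[0,1]^d$, $\mathcal D'=[-a,1+a]^d$ and $\mathcal D''=[-2a,1+2a]^d$. Any other cube can be treated by rescaling. For $u\subseteq\{1,\dots,d\}$, the operator $\partial_u$ differentiates once in each coordinate of $u$. We use the following conditions.

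**(C1)** On $\mathcal D''$, $\mu$ has a density $f$ with $1/L\le f\le L$.

**(C2)** All $\partial_uf$ exist and are continuous on $\mathcal D''$.

**(C3)** On $\mathbb R^d$, $\mu$ has a positive density $f$ with all $\partial_uf$ continuous. For some $A\ge1$, we have $|\partial_u\log f(x)|\le A(1+|x|)^A$ for $u\neq\emptyset$, and $\mu(|x|>t)\le A\exp(-t^{1/A})$ for $t>0$.

Condition (C3) implies the other two. It holds for finite mixtures of nondegenerate normal distributions and for both distributions in Example 1 of Yi and Zhou (2023).

Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $d,a,L,\mu$, and on $\delta$ where it appears. Under (C1), testing a one-point box or $\mathcal D$ itself shows that every list of $n$ points satisfies
$$D_{\mathcal D}(\mathcal Y)\ge 1/(Ln).\tag{1}$$

### 2.1 Ballwise substitution

Let $\mathcal B_1,\dots,\mathcal B_M$ be fixed balls with disjoint interiors, centers in $\mathcal D'$, and a common radius $r$ such that
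$$(\log N/N)^{1/d}\le r\le a .$$
The lower restriction on $r$ also appears in Lemma 1 of Yi and Zhou (2023). Let $N_q$ be the number of observations in $\mathcal B_q$. Let $\mathcal G_0$ be generated by these counts, the observations outside the balls, and any randomness independent of the data.

We call an $n$-point subsample *ballwise* if it consists of $n_q$ observations from each $\mathcal B_q$, together with arbitrary points outside $\mathcal D$, subject to three rules.

1. The integers $0\le n_q\le N_q$ are $\mathcal G_0$-measurable.
2. If $n_q\ge2$, the $n_q$ observations nearest to the center are taken.
3. If $n_q=1$, the observation may be chosen by any function of $\mathcal G_0$ and the data in $\mathcal B_q$.

Consider GLSS with a fixed space-filling design and a bandwidth in this range. Balls centered outside $\mathcal D'$ miss $\mathcal D$, so the output is ballwise whenever it repeats no observation. No repetition occurs if the balls together contain at least $n$ observations. The definition allows any way of turning the counts into the numbers $n_q$.

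### 2.2 Two-neighbor substitution

Let $\mathcal X=(x_1,\dots,x_n)$ be a design independent of $\mathcal Z$, which we treat as fixed. In GLSS, independence is obtained by computing the weights from one half of the data and substituting from the other half.

Let $y_i^{(1)}$ and $y_i^{(2)}$ be the nearest and second nearest observations to $x_i$, with ties broken arbitrarily. A *selection* is a list $(y_1,\dots,y_n)$ with $y_i\in\{y_i^{(1)},y_i^{(2)}\}$. It may repeat an observation if two design points share a neighbor.

**Algorithm 1** Two-neighbor substitution (TNS)

**Input:** data $\mathcal Z$, design $\mathcal X$, box $Q$, budget $m\le n$.

1. Find $y_i^{(1)}$ and $y_i^{(2)}$ for each $i$.
2. Among the selections $\mathcal Y$ with at most $m$ second neighbors, minimize $\sup_{B\subseteq Q}|\mu_{\mathcal Y}(B)-\mu_{\mathcal X}(B)|$.

**Output:** a minimizer $\tilde{\mathcal Z}$.

The algorithm does not use $\mu$. By the triangle inequality, every selection $\mathcal Y$ within the budget satisfies
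$$D_Q(\tilde{\mathcal Z})\le D_Q(\mathcal Y)+2D_Q(\mathcal X).\tag{2}$$
It is therefore enough to prove that a good selection exists. Remark 1 gives a polynomial-time version of Step 2.

Under (C1), put $r_N=\{6L\log N/(v_dN)\}^{1/d}$. Let $\chi\ge1$ be the least integer such that each design point in $\mathcal D'$ is within distance $2r_N$ of at most $\chi-1$ others in $\mathcal D'$. We call the design *separated* if $\chi=1$.

## 3 Theoretical results

We begin with the lower bound, which needs no smoothness.

**Theorem 1** *Suppose that (C1) holds and $\mathcal Y$ is ballwise.*

*(i) Let $\mathcal Y'$ be obtained by replacing at most $m\ge0$ points of $\mathcal Y$ by arbitrary points, in a way that may depend on all the data. Then*
$$\mathrm E\,D_{\mathcal D}(\mathcal Y')\ge c\min\{1/m,\Lambda\}.$$

*(ii) If $N\le n^{d-\delta}$ for a fixed $\delta>0$, then $\mathrm E\,D_{\mathcal D}(\mathcal Y)\ge c\Lambda\sqrt{\log n}$.*

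For the upper bounds, we first replace the data by a Poisson process of intensity $N\mu$. Take a ball $\mathcal B(x,r)$ on which $\mu$ has a positive density $f$. Let $Y^{(1)},Y^{(2)}$ be the two points of the process in this ball that are nearest to $x$. A missing point is assigned a dummy value, at which all functions are defined to be zero. For $y$ in the ball, put
$$t(y)=N\mu(\mathcal B(x,|y-x|)),\qquad \pi(y)=Nf(y)e^{-t(y)} .$$
On the ball, $Y^{(1)}$ has density $\pi$ and $Y^{(2)}$ has density $t\pi$.

**Lemma 2** *For every bounded measurable $h$ on the ball, there is a function $\beta_h$ with $|\beta_h|\le2\sup|h|$ such that, for every bounded measurable $\phi$,*
$$\mathrm E\big[\beta_h(Y^{(1)})\{\phi(Y^{(2)})-\phi(Y^{(1)})\}\big]=\mathrm{Cov}\{h(Y^{(1)}),\phi(Y^{(1)})\}.$$
*Moreover, $\mathrm{Var}\,\phi(Y^{(1)})\le \mathrm E\{\phi(Y^{(2)})-\phi(Y^{(1)})\}^2$.*

Suppose that $\varepsilon\le1/2$ and $|h|\le\varepsilon/4$, and take the second neighbor with probability $\varepsilon+\beta_h(Y^{(1)})$. By Lemma 2, the chosen point has the law
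$$\nu(\phi)=(1-\varepsilon)\mathrm E\phi(Y^{(1)})+\varepsilon\,\mathrm E\phi(Y^{(2)})+\mathrm{Cov}\{h(Y^{(1)}),\phi(Y^{(1)})\}.\tag{3}$$
Thus two neighbors can produce any small tilt $h$.

If $f$ were constant and $h=0$, the displacement $w$ of the chosen point would have density
$$K(x,w)=Nf(x)(1-\varepsilon+\varepsilon t_0)e^{-t_0},\qquad t_0=Nv_df(x)|w|^d .$$
This kernel does not preserve a nonconstant density. The next lemma repairs it by a small correction.

**Lemma 3** *Let $U$ be an open subset of a cube $Q$ of side $\ell\ge1$. Let $\lambda>0$, $J,L\ge1$ and $0\le\varepsilon\le1/2$. Put $\rho=(Nv_d\lambda)^{-1/d}$ and $r=\rho(6L\log N)^{1/d}$. Assume the following.*

*(a) On $U$, $\mu$ has a density with $\lambda/L\le f\le L\lambda$ and continuous derivatives satisfying $|\partial_u\log f|\le J^{|u|}$ for $u\ne\emptyset$.*

*(b) The function $\psi$ has continuous derivatives satisfying $|\partial_u\psi|\le J^{|u|}$ for all $u$. Its support is at distance more than $3r$ from the complement of $U$.*

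*(c) $J\rho(\log N)^2\le1$.*

*Then there is a function $G(x,w)$ with $\int G(x,w)\,dw=0$, which vanishes unless $|w|\le\rho$ and $x$ is within $2r$ of the support of $\psi$. For every design and every box $B$, it satisfies*
$$\Big|\frac1n\sum_{i=1}^n\int\{\psi(x_i)K(x_i,w)+G(x_i,w)\}1_B(x_i+w)\,dw-\int_B\psi\,d\mu\Big|\le C(J\ell)^dD_Q(\mathcal X)+CN^{-5}.\tag{4}$$
*If $\mathcal B(x,r)\subset U$ and $|w|\le r$, then, with $t$ and $\pi$ evaluated at $x+w$,*
$$|K(x,w)-(1-\varepsilon+\varepsilon t)\pi|+|G(x,w)|\le CJ\rho\,(1+|w|/\rho)^{2d+1}\pi .\tag{5}$$
*Here $C$ depends only on $d$ and $L$.*

Lemmas 2 and 3 control the mean of a selection, and the next lemma controls its fluctuation. A *grid* partitions a box by cutting each side into $N$ intervals. A *grid box* is a box that is a union of the resulting cells.

**Lemma 4** *In the Poisson model, fix a grid and at most $N$ disjoint balls as above. Let $0<\varepsilon\le1/2$ and $|h_i|\le\varepsilon/4$, and define $\nu_i$ by (3) for the $i$th ball. Let $\omega_i$ be i.i.d. uniform on $[0,1]$ and independent of the process. There is a rule choosing $Y_i\in\{Y_i^{(1)},Y_i^{(2)}\}$, which takes the second point only if $\omega_i\le2\varepsilon$, such that with probability at least $1-N^{-5}$,*
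$$\Big|\sum_i\{1_B(Y_i)-\nu_i(B)\}\Big|\le\frac{C(\log N)^{d+1}}{\varepsilon}\quad\text{for all grid boxes }B.$$
*Here $C$ depends only on $d$.*

Combining the three lemmas and returning to i.i.d. data gives the main construction.

**Theorem 5** *Let $\mathcal X$ be any design independent of the data, and let $N\ge N_0$.*

*(i) Suppose that (C1) and (C2) hold and $nN^{-1/d}(\log N)^3\le m\le n$. With probability at least $1-N^{-2}$, the output of TNS with $Q=\mathcal D$ satisfies*
$$D_{\mathcal D}(\tilde{\mathcal Z})\le C\Big\{D_{\mathcal D''}(\mathcal X)+\frac{\chi(\log N)^{d+1}}{m}\Big\}.$$
*If $f$ is constant on $\mathcal D''$, this holds for every $1\le m\le n$.*

*(ii) Suppose that (C3) holds. With probability at least $1-N^{-2}$, the output of TNS with $Q=\mathbb R^d$ and $m=n$ satisfies*
$$D(\tilde{\mathcal Z})\le(\log N)^C D(\mathcal X).$$

Part (ii) places no separation condition on the design and no restriction on $n\le N$. Neither part contains a smoothing bias. For comparison, let $\mathcal Y^{(1)}=(y_1^{(1)},\dots,y_n^{(1)})$ be the usual nearest neighbor subsample.

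**Theorem 6** *Suppose that (C1) and (C2) hold, $\mathcal X$ is separated and independent of the data, and $N\ge N_0$. With probability at least $1-N^{-2}$,*
$$D_{\mathcal D}(\mathcal Y^{(1)})\le C\Big\{D_{\mathcal D''}(\mathcal X)+\Lambda\sqrt{\log N}+\frac{\log N}{n}+N^{-2/d}\Big\}.$$
*The last term can be omitted if $f$ is constant on $\mathcal D''$.*

**Corollary 7** *Under the conditions of Theorem 6, suppose that $D_{\mathcal D''}(\mathcal X)\le(\log n)^d/n$ and $N\le n^{d-\delta}$. Suppose also that $n\le N^{3/d}$ or that $f$ is constant on $\mathcal D''$. Then*
$$c\Lambda\sqrt{\log n}\le\mathrm E\,D_{\mathcal D}(\mathcal Y^{(1)})\le C\Lambda\sqrt{\log n}.$$
*For every $1\le m\le n$, the output of TNS with $Q=\mathcal D$ satisfies*
$$c\min\{1/m,\Lambda\}\le \mathrm E\,D_{\mathcal D}(\tilde{\mathcal Z})\le C(\log n)^{d+2}\min\{1/m,\Lambda\}.$$

The condition $n\le N^{3/d}$ is automatic for $d\le3$. The lower bound in Theorem 1 allows $m$ points to be moved anywhere. In the setting of Corollary 7, moving them only to their second neighbors is equally effective up to logarithms.

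**Remark 1** Step 2 of Algorithm 1 can be relaxed. Give $y_i^{(2)}$ weight $p_i\in[0,1]$ and $y_i^{(1)}$ weight $1-p_i$, with $\sum p_i\le m$. Minimizing the same criterion is a linear program with $O(n^{2d})$ constraints.

For vectors $e_i$ of norm at most one, the Gram–Schmidt walk (Bansal et al. 2019) rounds $p$ in polynomial time to $p'\in\{0,1\}^n$ such that $\sum(p_i'-p_i)e_i$ is $O(1)$-subgaussian. Take $e_i=(\Phi(y_i^{(2)})-\Phi(y_i^{(1)}),1)/3$, where $\Phi$ is the map in the proof of Lemma 4, built on the coordinate ranks of the candidates. With probability $1-N^{-2}$, rounding adds $O((\log N)^{d+1/2}/n)$ to the error and $O(\sqrt{\log N})$ to the budget.

## 4 Examples

**Example 1** Under (C1) and (C2), the designs required by Corollary 7 exist for all large $n\le cN/\log N$.

Skriganov (1994) showed that an admissible lattice of determinant one has $\mathrm{vol}(B)+O(\log^{d-1}(2+\mathrm{vol}(B)))$ points in every bounded box $B$. Scale such a lattice to have $2Ln$ points per unit volume. Its separation distance is at least $cn^{-1/d}$. Give each lattice point $x\in\mathcal D''$ the weight $f(x)/(2L)\le1$. By the Koksma–Hlawka inequality, each box $B\subseteq\mathcal D''$ has weight $n\mu(B)+O((\log n)^{d-1})$.

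Weights in $[0,1]$ on $O(n)$ points can be rounded to $0$ or $1$ with error $O((\log n)^{d-1/2})$ on all boxes (Nikolov 2017; Lovász et al. 1986). Keep the points rounded to $1$. Then delete any surplus, or add points outside $\mathcal D''$, to obtain exactly $n$ points.

**Example 2** Let $\mu$ be a nondegenerate normal distribution on $\mathbb R^3$, and let $n=\lceil\sqrt N\rceil$. By Theorem 1, every ballwise subsample has expected Kolmogorov error at least $cN^{-5/12}\sqrt{\log N}$.

Now apply the theorem of Aistleitner et al. (2018) to the empirical distribution of one half of the data. This gives a design with error $O_{\mathrm P}(N^{-1/2}(\log N)^{5/2})$. By Theorem 5(ii), TNS on the other half has error $O_{\mathrm P}(N^{-1/2}(\log N)^C)$, which is the full-data rate up to logarithms.

## 5 Conclusion and discussion

Under the conditions of Theorem 1, the last stage of GLSS limits the accuracy of the subsample to $n^{-1/2}N^{-1/(2d)}$. A better space-filling design or a better use of the counts cannot remove this limit. For smooth positive densities and a design independent of the data, a joint choice between two neighbors does remove it.

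Several questions remain. We do not know the optimal powers of the logarithms. Theorem 5 uses mixed derivatives, so it does not cover densities that are only Hölder continuous. A density that jumps or vanishes at the boundary of its support is covered only on interior cubes. Finally, the linear program in Remark 1 is large, and we have not studied it numerically. The rule in Lemma 4 needs only one pass, but its bias correction uses $f$. A one-pass rule that learns this correction would be useful in practice.

## Appendix

**Proof of Theorem 1**

*Step 1: conditional independence.* We have $M\le CN$ and $N\mu(\mathcal B_q)\ge c\log N$. By the Chernoff bound, there is a constant $A_0$ such that the event
$$E_0=\{N_q\le A_0N\mu(\mathcal B_q)\text{ for all }q\}$$
has probability at least $1-1/(8L)$.

Given $\mathcal G_0$, the data in different balls are independent, and those in one ball are i.i.d. For $2\le n_q<N_q$, let $R_q$ be the distance from the center to the $(n_q+1)$th nearest observation. For $2\le n_q=N_q$, let $R_q=r$. Let $\mathcal G$ be generated by $\mathcal G_0$ and these radii.

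List the points chosen in each ball in random order. Given $\mathcal G$, all the chosen points $Y_j$ are independent. Those from a ball with $n_q\ge2$ follow $\mu$ conditioned on the concentric ball of radius $R_q$, so their density is at most $L^2/(v_dR_q^d)$.

Call $j$ *diffuse* if the conditional density of $Y_j$ is at most $A_1N$, where $A_1$ is a large constant. On $E_0$, a point from a ball with $n_q=1$ has density at most $N_qf/\mu(\mathcal B_q)\le A_0LN$, so it is diffuse. So are the points from a ball with $R_q=r$. Any other chosen point can fail to be diffuse only if the concentric ball of volume $L^2/(A_1N)$ contains an observation. On $E_0$, this has probability at most $A_0L^3/A_1$ given $\mathcal G_0$. For large $A_1$, the expected number of points that are not diffuse is therefore at most $n/(4L)$.

Put $\Delta=nD_{\mathcal D}(\mathcal Y')$, with $m=0$ in part (ii). If $m+\mathrm E\Delta\ge n/(4L)$, the claims follow from (1). Otherwise, let
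$$T=\sum_{j\text{ diffuse}}\mathrm P(Y_j\in\mathcal D\mid\mathcal G).$$
Since $\mathcal Y$ has at least $n/L-m-\Delta$ points in $\mathcal D$, we get $\mathrm ET\ge n/(2L)$.

*Step 2: variances of slab counts.* Let $k\ge k_0=\lceil(2A_1N)^{1/d}\rceil$. In each coordinate direction, partition $\mathcal D$ into $k$ equal slabs. For each of the $dk$ slabs $S$, let $X_S$ be the number of points of $\mathcal Y$ in $S$, and let $\sigma_S^2=\mathrm{Var}(X_S\mid\mathcal G)$.

For diffuse $j$, there is a direction in which every slab contains $Y_j$ with conditional probability at most $1-1/(2d)$. Otherwise a cube of volume $k^{-d}$ would have probability greater than $1/2$, whereas $A_1Nk^{-d}\le1/2$. Summing the Bernoulli variances gives
$$\sum_S\sigma_S^2\ge T/(2d).\tag{6}$$

*Step 3: proof of (i).* Let $X$ be a sum of independent Bernoulli variables with variance $\sigma^2$, and let $Z$ be its difference with an independent copy. Then $\mathrm EZ^2=2\sigma^2$ and $\mathrm EZ^4\le2\sigma^2+12\sigma^4$. For every constant $b$, Hölder's inequality gives
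$$\mathrm E|X-b|\ge\tfrac12\mathrm E|Z|\ge c\min\{\sigma,\sigma^2\}.$$
Also $\mathrm E|X-b|\ge\mathrm EX-b\ge\sigma^2-b$.

Suppose that $k\le n$, and take $b=n\mu(S)\le Ln/k$. Use the first bound when $\sigma_S^2\le2Ln/k$ and the second otherwise. This yields
$$\mathrm E\{|X_S-n\mu(S)|\mid\mathcal G\}\ge c\sigma_S^2\sqrt{k/n}.$$
One replacement changes at most two counts in each direction, so $\sum_S|X_S-n\mu(S)|\le d(2m+k\Delta)$. With (6), we obtain
$$2m+k\,\mathrm E\Delta\ge c\sqrt{nk}.$$

Take $k=\max\{k_0,\lceil Cm^2/n\rceil\}$ with $C$ large. Then $\mathrm E\Delta\ge c\sqrt{n/k}$. If this $k$ exceeds $n$, the same inequality follows from (1). Dividing by $n$ proves (i).

*Step 4: proof of (ii).* By (1), we may assume that $n$ is large. Take $k=k_0$ and $s=n/k$, so that $k\ge n^{1/d}$ and $s\ge cn^{\delta/d}$. Since $T\le n$, the event $T\ge n/(4L)$ has probability at least $1/(4L)$. Condition on $\mathcal G$ in this event, and put $b=\kappa\sqrt{s\log n}$ for a small constant $\kappa$.

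If some slab has $|\mathrm EX_S-n\mu(S)|\ge b/2$, then $\mathrm E\Delta\ge b/2$. Otherwise every $\sigma_S^2$ is at most $Ls+b/2\le2Ls$. By (6), at least $ck$ slabs in one direction then have $\sigma_S^2\ge cs$. For each of them, the Berry–Esseen theorem gives
$$\mathrm P(X_S-\mathrm EX_S\ge b)\ge cn^{-C\kappa^2}-Cs^{-1/2}\ge1/k,$$
provided that $\kappa$ is small enough.

Counts of independent points in disjoint sets are negatively associated (Dubhashi and Ranjan 1998). Hence the probability that none of these deviations occurs is at most $(1-1/k)^{ck}\le e^{-c}$. Any one of them forces $\Delta\ge b/2$. In both cases the conditional mean of $\Delta$ is at least $cb$, which proves (ii). □

**Proof of Lemma 2** The map $t$ sends the measure $Nf(y)\,dy$ on the ball to Lebesgue measure on an interval $[0,t_*]$. Let $\bar h(s)$ be the average of $h$ given $t=s$ under this measure. Define
$$H(s)=e^s\int_s^{t_*}\bar h(s')e^{-s'}ds',\qquad \beta_h(y)=H(t(y))-h(y).$$
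Then $|H|\le\sup|h|$, $H'=H-\bar h$ almost everywhere, $H(t_*)=0$ and $H(0)=\mathrm Eh(Y^{(1)})$.

The pair $(Y^{(1)},Y^{(2)})$ has density $Nf(y')\pi(y)$ on $\{t(y')<t(y)\}$. Therefore
$$\mathrm E\{\beta_h(Y^{(1)})\phi(Y^{(2)})\}=\int\phi(y)\pi(y)\int_0^{t(y)}H'(s)\,ds\,dy=\int\phi\,\pi\,\{H(t)-H(0)\}.$$
Subtracting $\int\phi\,\pi\{H(t)-h\}$ leaves $\int\phi\,\pi\{h-H(0)\}$, which is the stated covariance.

Since $(H^2e^{-s})'=(H^2-2H\bar h)e^{-s}$, we also have
$$\mathrm E\beta_h(Y^{(1)})^2=\mathrm Eh(Y^{(1)})^2-H(0)^2=\mathrm{Var}\,h(Y^{(1)}).$$
Taking $h=\phi$ in the first identity and applying the Cauchy–Schwarz inequality gives the variance bound. □

**Proof of Lemma 3** Put $g(x,w)=\psi(x)f(x)K(x,w)1_{\{|w|\le r\}}$, where products with $\psi$ are zero outside its support. Define
$$R(y)=\int\{g(y,w)-g(y-w,w)\}\,dw,\qquad V(y)=\int\!\!\int_0^1w\,g(y-sw,w)\,ds\,dw .$$
Then $\operatorname{div}V=R$. Both functions vanish at distance more than $r$ from the support of $\psi$.

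Fix a smooth probability density supported in the unit ball, and let $\eta$ be its rescaling to the ball of radius $\rho$. For $x\in U$, set
$$G(x,w)=\frac{\operatorname{div}_w\{V(x+w)\eta(w)\}}{f(x)}=\frac{R(x+w)\eta(w)+V(x+w)\cdot\nabla\eta(w)}{f(x)},$$
and set $G=0$ for $x\notin U$. This function has the stated support and integrates to zero in $w$.

Let $p(x,w)=\psi(x)K(x,w)1_{\{|w|\le r\}}+G(x,w)$. Since $\int\eta=1$ and $\int\nabla\eta=0$,
$$\int f(y-w)p(y-w,w)\,dw=\int g(y-w,w)\,dw+R(y)=\int g(y,w)\,dw.\tag{7}$$
For $x\in U$, we have $t_0\ge6\log N$ at $|w|=r$. Thus the probability density $K(x,\cdot)$ has mass $O(N^{-5})$ on $|w|>r$. The right side of (7) is therefore $\psi(y)f(y)\{1+O(N^{-5})\}$.

We next bound derivatives in $x$. Let $k(w)=\rho^{-d}\exp\{-|w/\rho|^d/(2L)\}$. As a function of $\log f(x)$, the kernel $K$ and its first $d$ derivatives are bounded by $C\rho^{-d}(1+t_0)^{d+1}e^{-t_0}\le Ck(w)$. The chain and product rules give, in turn,
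$$|\partial_ug|\le CJ^{|u|}\lambda k(w),\quad |\partial_uR|\le CJ^{|u|}\lambda,\quad|\partial_uV|\le CJ^{|u|}\lambda\rho,\quad|\partial_up|\le CJ^{|u|}k(w).$$

Let $B'\subseteq Q$ be a box with upper corner $b$, and let $\varphi$ have continuous mixed derivatives. For $x\in B'$,
$$\varphi(x)=\sum_u(-1)^{|u|}\int_{[x_u,b_u]}\partial_u\varphi(y_u,b_{-u})\,dy_u .$$
Fubini's theorem gives the Koksma–Hlawka bound
$$\Big|\int_{B'}\varphi\,d(\mu_{\mathcal X}-\mu)\Big|\le D_Q(\mathcal X)\sum_u\ell^{|u|}\sup|\partial_u\varphi|.$$
Apply it with $\varphi=p(\cdot,w)$ and $B'=(B-w)\cap Q$, and integrate over $w$. Together with (7) and the tail bound for $K$, this proves (4).

For (5), the gradient bound for $g$ gives $|R|\le CJ\rho\lambda$. Since $g$ is even in $w$, we may subtract $g(y,w)$ inside the definition of $V$, and so $|V|\le CJ\rho^2\lambda$. Hence $|G|\le CJ\rho^{1-d}$. On $|w|\le\rho$ we have $\pi\ge c\rho^{-d}$, which gives the bound for $G$.

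Finally, $f(x+w)/f(x)=1+O(J|w|)$ and $|t-t_0|\le CJ\rho|w/\rho|^{d+1}$. The last quantity is bounded by condition (c). Substituting these estimates into
$$\frac K\pi=\frac{f(x)}{f(x+w)}\,e^{t-t_0}(1-\varepsilon+\varepsilon t_0)$$
and using $t_0\le L|w/\rho|^d$ proves (5). □

**Proof of Lemma 4** Group the $N$ intervals on each axis into dyadic blocks, and let $s=(2\lceil\log_2N\rceil)^d$. A point lies in at most $s$ products of dyadic blocks. A grid box is a disjoint union of at most $s$ such products.

Let $\Phi(y)$ be $s^{-1/2}$ times the indicator vector of the products containing $y$. Then $\|\Phi(y)\|\le1$. For every grid box $B$, there is a vector $\theta_B$ with
$$1_B(y)=\langle\theta_B,\Phi(y)\rangle,\qquad\|\theta_B\|\le s.$$

Put $\gamma=\varepsilon^2/(A_2\log N)$ for a large constant $A_2$, and let $\tau=\varepsilon/(4\gamma)$. Write $Z_i=\Phi(Y_i^{(2)})-\Phi(Y_i^{(1)})$ and $\Gamma_i=\mathrm EZ_iZ_i^\top$. The matrices $\Gamma_i$ are deterministic and satisfy $0\preceq\gamma\Gamma_i\preceq I$.

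Start with $W_0=0$ and visit the balls in order. At step $i$, stop if $|\langle W_{i-1},\Phi(y)\rangle|>\tau$ for some $y$, and use first neighbors from then on. Otherwise take the second neighbor when
$$\omega_i\le\varepsilon+\beta_{h_i}(Y_i^{(1)})-\gamma\langle W_{i-1},Z_i\rangle,$$
and set $W_i=W_{i-1}+\Phi(Y_i)-\nu_i(\Phi)$. Each of the last two terms of the threshold has absolute value at most $\varepsilon/2$. Thus the threshold lies in $[0,2\varepsilon]$.

The process in the $i$th ball is independent of the past. By Lemma 2, before stopping,
$$W_i=(I-\gamma\Gamma_i)W_{i-1}+\xi_i,\qquad \xi_i=\Phi(Y_i)-\mathrm E\{\Phi(Y_i)\mid\text{past}\}.$$
After stopping, continue this recursion with $\xi_i=0$. The $\xi_i$ are martingale differences of norm at most $2$.

For $\phi=\langle\theta,\Phi\rangle$, we have
$$|\phi(Y_i)-\mathrm E\phi(Y_i^{(1)})|\le|\phi(Y_i^{(1)})-\mathrm E\phi(Y_i^{(1)})|+|\langle\theta,Z_i\rangle|.$$
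The variance bound in Lemma 2 therefore gives $\mathrm E\{\langle\theta,\xi_i\rangle^2\mid\text{past}\}\le4\theta^\top\Gamma_i\theta$.

Fix a time $i$ and a unit vector $\theta$. Put $\theta_i=\theta$ and $\theta_{j-1}=(I-\gamma\Gamma_j)\theta_j$ for $j\le i$. Then
$$\langle\theta,W_i\rangle=\sum_{j\le i}\langle\theta_j,\xi_j\rangle,\qquad\gamma\,\theta_j^\top\Gamma_j\theta_j\le\|\theta_j\|^2-\|\theta_{j-1}\|^2 .$$
The increments of this martingale sum are at most $2$ in absolute value. By telescoping, their conditional variances total at most $4/\gamma$. The inequality of Freedman (1975) yields
$$\mathrm P(|\langle\theta,W_i\rangle|>\tau)\le2\exp\Big(-\frac{\tau^2}{8/\gamma+4\tau/3}\Big)\le2N^{-A_2/144}.$$

Take a union bound over the times and over the at most $N^d+N^{2d}$ directions of the nonzero vectors $\Phi(y)$ and $\theta_B$. For large $A_2$, with probability at least $1-N^{-5}$, the rule never stops and $|\langle\theta_B,W_i\rangle|\le s\tau$ for all $i$ and $B$. Since $s\tau\le C(\log N)^{d+1}/\varepsilon$, the lemma follows. □

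**Proof of Theorem 5** The Poisson process has exactly $N$ points with probability at least $1/(e\sqrt N)$. Given this event, it is an i.i.d. sample. By (2), it suffices to show that a good selection exists in the Poisson model with probability $1-O(N^{-4})$.

In both parts we specify a set of *active* design points. Each has a ball as in Lemma 3 and a correction $G$. On this ball, define
$$h_i(x_i+w)=\frac{K(x_i,w)+G(x_i,w)}{\pi(x_i+w)}-\{1-\varepsilon+\varepsilon t(x_i+w)\}.\tag{8}$$
Both $K+G$ and $(1-\varepsilon+\varepsilon t)\pi$ have integral $1-O(N^{-5})$ over the ball. Hence $\mathrm Eh_i(Y_i^{(1)})=O(N^{-5})$, and (3) gives
$$\nu_i(B)=\int\{K(x_i,w)+G(x_i,w)\}1_B(x_i+w)\,dw+O(N^{-5}).\tag{9}$$

Each ball has expected count at least $6\log N$. With probability $1-O(N^{-4})$, all of them contain two points, and then $Y_i^{(1)},Y_i^{(2)}$ are the two nearest neighbors of $x_i$. Inactive design points keep their first neighbors.

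*Part (i).* Apply Lemma 3 with $Q=\mathcal D''$, $U$ its interior, $\lambda=1$, $\varepsilon=m/(4n)$ and a constant $J$. Take a fixed smooth $\psi$ with values in $[0,1]$ that equals one on $\mathcal D'$ and has compact support in $U$. Then $r=r_N$, and $3r\le a$ for large $N$. Call $x_i$ active if it is within distance $r$ of $\mathcal D$.

With probability $1-O(N^{-4})$, no inactive point has a candidate in $\mathcal D$. For $x_i\in\mathcal D'$, this holds because $\mathcal B(x_i,r)$ contains two points. For $x_i\notin\mathcal D'$ and $y\in\mathcal D$, the open ball with center $x_i$ and radius $|x_i-y|$ contains an open ball of radius $a/2$ lying in $\mathcal D'$. All balls of the latter kind contain two points, except with probability $Ce^{-cN}$.

For $B\subseteq\mathcal D$, each inactive point contributes $O(N^{-5})$ to the sum in (4). Thus (1), (4) and (9) give
$$\Big|\frac1n\sum_{i\text{ active}}\nu_i(B)-\mu(B)\Big|\le CD_{\mathcal D''}(\mathcal X).\tag{10}$$
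By (5) and the condition on $m$, we have $|h_i|\le CN^{-1/d}(\log N)^{5/2}\le\varepsilon/4$ for large $N$. If $f$ is constant on $\mathcal D''$, then $V$ vanishes near the active points and $h_i=0$, so the lower restriction on $m$ is not needed.

Greedy coloring splits the active balls into at most $\chi$ classes of disjoint balls. Apply Lemma 4 to each class with the uniform grid on $\mathcal D$, and take a union bound over the classes. Every box in $\mathcal D$ lies between two grid boxes whose masses differ by at most $2dL/N$. Together with (1) and (10), this gives the claimed error with probability $1-O(N^{-4})$.

It remains to enforce the budget. The number of second neighbors is at most $\#\{i:\omega_i\le2\varepsilon\}$. Given the data, this exceeds $m=4\varepsilon n$ with probability at most $1/2$. If the data admit no good selection within the budget, the rule must therefore miss the error bound with conditional probability at least $1/2$. Such data have probability $O(N^{-4})$.

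*Part (ii).* In this part, $X\lesssim Y$ means $X\le(\log N)^CY$. Put $b=(2\log N)^A$, $Q=[-3b,3b]^d$ and $\varepsilon=1/4$. Let $\psi_*$ be a smooth cutoff with values in $[0,1]$ and bounded derivatives, equal to one on $[-b,b]^d$ and supported in $[-2b,2b]^d$. Let $\zeta\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$. Define
$$\psi_j=\psi_*\,\zeta(\log f-j),\qquad U_j=\{x\in\operatorname{int}Q:|\log f(x)-j|<2\}.$$
By (C3), there is $1\le J\lesssim1$ for which the derivative bounds of Lemma 3 hold for all $\psi_j$, and for $\log f$ on $[-4b,4b]^d$.

Use $\lambda=e^j$ and $L=e^2$ in that lemma, and denote the resulting scales by $\rho_j$ and $r_j$. Let $j_0$ be the least integer with $J\rho_{j_0}(\log N)^3\le1$. Then $c/N\le e^{j_0}\lesssim1/N$.

The support of $\psi_j$ is at distance at least $1/(\sqrt dJ)$ from the complement of $U_j$. For $j\ge j_0$ and large $N$, this exceeds $3r_j$, so Lemma 3 supplies a correction $G_j$. If $\psi_j\ne0$, then $U_j$ contains a ball of radius $c/J$, which forces $e^j\le CJ^d$. Thus only $O(\log N)$ indices $j\ge j_0$ occur.

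Put $\psi=\sum_{j\ge j_0}\psi_j$ and $G=\sum_{j\ge j_0}G_j$. The tail condition gives
$$\int(1-\psi)\,d\mu\le AN^{-2}+e^{j_0}\mathrm{vol}(Q)\lesssim1/N\le D(\mathcal X),$$
where the last inequality follows by testing a one-point box. Summing (4) over $j$ with $B=\mathbb R^d$ then gives
$$\frac1n\sum_i\{1-\psi(x_i)\}\lesssim D(\mathcal X).\tag{11}$$

Call $x_i$ active if it is within $2r_j$ of the support of $\psi_j$ for some $j\ge j_0$. Each such $j$ satisfies $\mathcal B(x_i,r_j)\subset U_j$, so there are at most four of them. Give $x_i$ the largest of these balls and define $h_i$ by (8). By (5), $|h_i|\le C(\log N)^{-1/2}\le\varepsilon/4$.

Inactive points have $\psi(x_i)=0$, so by (11) their proportion is $\lesssim D(\mathcal X)$. Write $K=\psi K+(1-\psi)K$ in (9), sum (4) over $j$, and use (11). For every box $B$, this yields
$$\Big|\frac1n\sum_{i\text{ active}}\nu_i(B)-\mu(B)\Big|\lesssim D(\mathcal X).$$

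If two active balls meet, their indices $j$ differ by less than four, so their radii are comparable. The centers of all balls meeting a given one thus lie in a cube of side $Cr_j$, on which $f\le Ce^j$. Their number is at most
$$nD(\mathcal X)+Cn\log N/N\lesssim nD(\mathcal X).$$
Hence the active balls split into $\lesssim nD(\mathcal X)$ classes of disjoint balls.

Apply Lemma 4 to each class, using the grid whose intervals have marginal probability $1/N$. Each class adds $\lesssim1/n$ to the error on grid boxes. Passing to arbitrary boxes adds at most $2d/N$. The total error is $\lesssim D(\mathcal X)$ with probability $1-O(N^{-4})$. □

**Proof of Theorem 6** Work in the Poisson model with the notation of the proof of Theorem 5(i), and take $\varepsilon=0$. Formula (3) now defines signed measures $\nu_i$, and (9) and (10) still hold. By (5), $\mathrm Eh_i(Y_i^{(1)})^2\le C\rho^2$.

Write $D_0=D_{\mathcal D''}(\mathcal X)$ and fix a grid box $B$. For active $i$, let $b_i$ be the distance from $x_i$ to the boundary of $B$. The indicators $1_B(Y_i^{(1)})$ and $1_B(x_i)$ agree unless the open ball of radius $\min\{b_i,r\}$ around $x_i$ is empty. Thus
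$$\sigma_i^2:=\mathrm{Var}\,1_B(Y_i^{(1)})\le\exp\{-\min\{b_i,r\}^d/(L\rho^d)\}.$$

For $s\le2r$, the points within distance $s$ of the boundary of $B$ are covered by $2d$ boxes in $\mathcal D''$, each of volume at most $Cs$. These boxes contain at most $Cn(s+D_0)$ design points. Summing over layers of width $\rho$, and using $\sigma_i\le N^{-3}$ when $b_i>r$, gives
$$\sum_i\sigma_i^2\le\sum_i\sigma_i\le Cn(\rho+D_0).$$

By (3) and the Cauchy–Schwarz inequality, $|\nu_i(B)-\mathrm P(Y_i^{(1)}\in B)|\le C\rho\sigma_i$. With (10), the mean of $n^{-1}\sum_i1_B(Y_i^{(1)})$ is within $C(D_0+\rho^2)$ of $\mu(B)$. If $f$ is constant, then $h_i=0$ and the term $\rho^2$ is absent.

The balls are disjoint, so the indicators are independent. Apply Bernstein's inequality and a union bound over the grid boxes. With probability $1-O(N^{-4})$, all deviations from the means are at most
$$C\sqrt{(\rho+D_0)\log N/n}+C\log N/n\le C\{\Lambda\sqrt{\log N}+D_0+\log N/n\}.$$
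The inactive points, the passage to arbitrary boxes and the return to i.i.d. data are handled as in Theorem 5(i). □

**Proof of Corollary 7** Use the balls $\mathcal B(x_i,r_N)$ with $x_i\in\mathcal D'$, and set $n_i=\min\{1,N_i\}$. The proof of Theorem 5(i) shows that $\mathcal Y^{(1)}$ agrees with a ballwise subsample outside an event of probability at most $N^{-2}$. This probability is negligible compared with $\min\{1/m,\Lambda\}\ge1/N$. Both lower bounds therefore follow from Theorem 1.

We have $n\Lambda\ge n^{\delta/(2d)}$ and $\log N\le d\log n$. Also $N^{-2/d}\le\Lambda$ when $n\le N^{3/d}$. Hence Theorem 6 gives the upper bound for $\mathcal Y^{(1)}$. By (2), TNS satisfies the same upper bound for every budget.

When Theorem 5(i) applies, take the smaller of the two bounds. In the remaining case,
$$m<nN^{-1/d}(\log N)^3\le\Lambda^{-1}(\log N)^3 .$$
Then $\Lambda\sqrt{\log n}\le C(\log n)^{7/2}\min\{1/m,\Lambda\}$, and $7/2\le d+2$. □
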